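# A Johnson-Lindenstrauss lemma for distances to all convex sets, and clustering with convex side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether the dimension of a Euclidean optimization problem can be reduced while its side constraints stay convex. For any $n$ points in $\mathbb R^m$ and any $\varepsilon\in(0,\frac12]$, we prove that there is a map $F$ into dimension $O(\varepsilon^{-2}\ln(1/\varepsilon)\ln n)$ with the following property. For each of the points $p$ and every nonempty convex set $K$, the distance from $F(p)$ to the convex hull of $F(K)$ is within a factor $1+\varepsilon$ of the distance from $p$ to $K$. The map is nonlinear and depends on the points, but not on $K$. For $\varepsilon\ge n^{-1/3}$ the dimension is worst-case optimal up to the factor $\ln(1/\varepsilon)$, whereas linear maps may need $(n-1)/2$ dimensions. This is an existence result; in dimension $O(\varepsilon^{-4}\ln n)$ we also give a randomized construction with a conic description of polynomial size. For minimum sum-of-squares clustering into $k$ clusters, with arbitrary constraints on the assignment and convex constraints on the centres, we show that $\ln n$ can be replaced by $\ln k$ in the first bound.

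**Keywords** Random projections, terminal embeddings, convex sets, k-means, side constraints.

## 1 Introduction

Given a set $P$ of $n$ points in $\mathbb R^m$, many optimization problems ask for a few further points, called centres, which lie close to $P$ and satisfy some constraints. When $m$ is large, it is customary to shorten the data with a Random Projection (RP) and to invoke the Johnson-Lindenstrauss Lemma (JLL) [9]. The JLL, however, is a statement about pairs of data points. It does not say what should become of a constraint such as "this centre lies in a given ball".

Liberti and Manca [11] meet this issue in the following problem.

> **Side-constrained Minimum Sum-of-Squares Clustering (MSSC).** The input consists of $P=\{p_1,\dots,p_n\}\subset\mathbb R^m$, a nonempty set $\mathcal X$ of $n\times k$ assignment matrices (binary, with a single one in each row), and a nonempty convex set $K\subseteq(\mathbb R^m)^k$. Over $x\in\mathcal X$ and $y\in K$, minimize
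> $$f_P(x,y)=\sum_{i\le n}\sum_{j\le k}x_{ij}\,|p_i-y_j|^2. \tag{1}$$

They treat it by Mathematical Programming (MP), with a formulation whose continuous relaxation is convex, and they apply an RP to the data. They point out a first obstacle to the analysis: the centres are decision variables, so they range over an infinite set, and the JLL for infinite sets has an additive error. Convexity is a second obstacle. A linear map keeps the constraints convex, but it may send a set far from $P$ onto the whole target space. The known nonlinear maps that keep all distances to $P$ need not keep the constraints convex.

In this paper we remove both obstacles. We construct a map $F:\mathbb R^m\to\mathbb R^d$ such that, for all $p\in P$, all $y\in\mathbb R^m$, and all finite convex combinations $\sum_a\lambda_ay^a$ of points of $\mathbb R^m$,

$$|F(y)-F(p)|\le(1+\varepsilon)\,|y-p|, \tag{2}$$

$$\Big|\sum_a\lambda_aF(y^a)-F(p)\Big|\ge\Big|\sum_a\lambda_ay^a-p\Big|. \tag{3}$$

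By Eq. (3), taking the convex hull of the image of a convex feasible set never creates a solution that is too good. Indeed, the same convex combination gives an exactly feasible point of the original space which is at least as close to every data point.

Our contributions, for $\varepsilon\in(0,\frac12]$, are the following:

- the existence of a map satisfying Eq. (2)-(3) with $d=O(\varepsilon^{-2}\ln(1/\varepsilon)\ln n)$, and hence a JLL for the distances from $P$ to all convex sets at once (Thm. 5.2 and Cor. 5.3);
- a randomized construction with $d=O(\varepsilon^{-4}\ln n)$, described by a Second-Order Cone (SOC) system of polynomial size (Thm. 5.4);
- the existence of a $(1+\varepsilon)$-approximate reformulation of the side-constrained MSSC in dimension $O(\varepsilon^{-2}\ln(1/\varepsilon)\ln k)$, whose constraints on the centres are convex and whose data points do not depend on $\mathcal X$ or $K$ (Thm. 5.5).

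Sect. 2 collects the tools we need and discusses earlier work. In Sect. 3 we add one coordinate to the data, which turns the additive error of an RP into a multiplicative one. In Sect. 4 we deal with the directions that an RP cannot preserve. In Sect. 5 we combine the two steps and prove the main results.

## 2 Preliminary notions

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $t_+=\max(t,0)$. The points of $P$ are distinct, $n\ge2$, and $\varepsilon\in(0,\frac12]$. All implied constants are universal.

### 2.1 Probabilistic tools

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. The *Gaussian width* of a set $S$ is $\omega(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$.

If $D:\mathbb R^m\to\mathbb R$ is 1-Lipschitz, then $\mathbb Ee^{\theta(D(g)-\mathbb ED)}\le e^{\theta^2/2}$ for all real $\theta$ [3, Thm. 5.5]. For $t\ge0$ and 1-Lipschitz functions $D,D_1,\dots,D_n$, this gives

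$$\mathsf{Prob}(D(g)\le\mathbb ED-t)\le e^{-t^2/2},\qquad \mathbb E\max_{i\le n}(D_i(g)-\mathbb ED_i)\le\sqrt{2\ln n}. \tag{4}$$

We also use the Vapnik-Chervonenkis inequality [6, Thm. 12.5]. Suppose that a family of sets cuts out at most $s$ subsets of any $N$ points. Then the empirical measure of $N$ independent samples is within $\theta$ of the true measure on the whole family, except with probability at most $8se^{-N\theta^2/32}$.

### 2.2 Random projections and terminal embeddings

An RP is here an $r\times m$ matrix $T$ with independent centred Gaussian entries of variance $1/r$. Like [11], we rely on the additive JLL. We apply it to the unit ball of a norm and state it in homogeneous form.

**Theorem 2.1** ([19, Prop. 9.3.2]) *There is a constant $C_0$ such that, if $\|\cdot\|$ is a norm with unit ball $S$ and $r\ge C_0\,\omega(S)^2/\delta^2$, then with probability at least $0.99$*

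$$\forall v\in\mathbb R^m\qquad \big||Tv|-|v|\big|\le\delta\|v\|. \tag{5}$$

A *terminal embedding* [7] approximately preserves the distances from $P$ to all points of $\mathbb R^m$. This is Eq. (2) together with the case of Eq. (3) in which the combination has a single term. Mahabadi et al. [13] obtained dimension $O(\varepsilon^{-4}\ln n)$. Narayanan and Nelson [17] obtained $O(\varepsilon^{-2}\ln n)$, and theirs is the closest earlier result. Their "convex hull distortion" is an additive estimate of the type of Eq. (5), and it does not imply Eq. (3).

Some results concern objects other than points. Magen [12] preserves distances to affine hulls of few data points, in a dimension that grows with their number. Munteanu et al. [16] extend terminal embeddings to segments and polygonal curves. Vu, Poirion and Liberti [20] study whether an RP keeps a point outside a given set. Their guarantees depend on the doubling dimension of the set or, for polytopes, on the ratio of its largest to its smallest distance from the point. No such parameter appears in our results.

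Since Eq. (2)-(3) contain the JLL, the lower bound of Larsen and Nelson [10] applies to them. For $m\ge n$ and $\varepsilon\ge n^{-1/3}$, some sets $P$ require $d=\Omega(\varepsilon^{-2}\ln n)$.

### 2.3 RPs and the side-constrained MSSC

For a finite family $C$ of points, let $\mathsf{ss}(C)$ be the sum of their squared distances to their mean. Constraints on the assignment alone are covered by the following result of Makarychev, Makarychev and Razenshteyn.

**Theorem 2.2** ([14, Thm. 1.3]) *There is a constant $C_1$ such that, if $\eta\in(0,\frac14)$ and $r\ge C_1\eta^{-2}\ln(k/\eta)$, then with probability at least $0.9$ every partition $\mathcal C$ of $P$ into at most $k$ clusters satisfies*
$$(1-\eta)\sum_{C\in\mathcal C}\mathsf{ss}(C)\le\sum_{C\in\mathcal C}\mathsf{ss}(TC)\le(1+\eta)\sum_{C\in\mathcal C}\mathsf{ss}(C).$$

Once the centres are constrained, they need not be the means of their clusters. This happens in the formulations solved in [11], where each centre must lie in a ball, and it is covered neither by Thm. 2.2 nor by [11, Thm. 4.12]. Jiang et al. [8] treat finite sets of candidate centres, with bounds that depend on their cardinality or on a doubling dimension.

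### 2.4 Applicability of linear maps

RPs are linear, and the terminal embeddings of [17] are linear on $P$. No such map can serve our purpose, even with an arbitrarily large distortion and a free choice of the image of $K$.

**Proposition 2.3** *Let $P=\{0,\pm e_1,\dots,\pm e_m\}$, where the $e_i$ form the standard basis, and let $T:\mathbb R^m\to\mathbb R^d$ be linear with $d<m=(n-1)/2$. There is a polytope $K$ for which no convex set $K'\subseteq\mathbb R^d$ satisfies*
$$\forall p\in P\qquad \mathsf{dist}(Tp,K')=0\iff\mathsf{dist}(p,K)=0.$$

*Proof* Take $u\ne0$ with $Tu=0$, and let $K=\mathsf{conv}\{\mathsf{sign}(u_i)e_i\mid u_i\ne0\}$. Then $0\notin K$, while $u/\sum_i|u_i|\in K$. The closure of $K'$ would contain the images of the vertices of $K$. It would therefore contain $TK$, and hence the point $T0$. □

## 3 A convex lifting of the data

The obstruction in Prop. 2.3 is that the origin sees data points in every direction. We therefore give each $p_i$ a height $h_i$, so that the convex hull of the lifted points has a narrow tangent cone at each of them.

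Chandrasekaran et al. [4] observed that a cone is narrow when its polar has large Gaussian measure. They applied this to vertex-transitive polytopes, whose normal cones all have the same measure. We enforce a similar balance on arbitrary data by using power diagrams with prescribed cell sizes, as in [1].

### 3.1 Balanced cells

**Lemma 3.1** *There is $\beta\in\mathbb R^n$ such that each of the $n$ cells*
$$\Gamma_i=\{g\in\mathbb R^m\mid\forall\ell\le n\ \ \langle g,p_\ell-p_i\rangle\le\beta_\ell-\beta_i\}$$
*has Gaussian measure at least $1/(2n)$. Such a vector can be found, with probability at least $0.9$, by solving one randomly generated Linear Program (LP) of polynomial size.*

*Proof* Sample standard Gaussian vectors $g_1,\dots,g_N$, and minimize over $\beta$ the function
$$\frac1N\sum_{a\le N}\max_{i\le n}\big(\langle g_a,p_i\rangle-\beta_i\big)+\frac1n\sum_{i\le n}\beta_i .$$
This is an LP. It is bounded below, because a maximum is at least an average, so it has an optimum $\beta$.

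The index $i$ attains the $a$-th maximum iff $g_a\in\Gamma_i$. If $\Gamma_i$ contains $N_i$ samples, decreasing $\beta_i$ by a small $\theta>0$ changes the objective by $\theta(N_i/N-1/n)$. Optimality therefore gives $N_i/N\ge1/n$.

Each cell is an intersection of $n-1$ half-spaces with fixed normals. As $i$ and $\beta$ vary, the cells thus cut out at most $n(N+1)^n$ subsets of any $N$ points. By Sect. 2.1, all their empirical measures are within $1/(2n)$ of their Gaussian measures, except with probability at most $8n(N+1)^ne^{-N/(128n^2)}$. This is at most $0.1$ for a suitable $N=O(n^3\ln n)$. □

### 3.2 The norm of the tangent cones

Fix $\beta$ as in Lemma 3.1, and let $\Lambda=\sqrt{2\ln(2n)}$ and $h_i=\beta_i/\Lambda$. We define

$$\left.\begin{aligned}
H_i&=\Big\{\sum_{\ell\le n}\lambda_\ell\,(p_\ell-p_i,\ h_\ell-h_i)\ \Big|\ \lambda\ge0\Big\},\\
S_i&=\{v\in\mathbb B\mid\exists t\le1\ \ (v,t)\in H_i\},\\
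S&=\mathsf{conv}\Big(m^{-1/2}\mathbb B\cup\bigcup_{i\le n}(S_i\cup-S_i)\Big).
\end{aligned}\right\} \tag{6}$$

Each $S_i$ is the intersection of $\mathbb B$ with a polyhedron. Hence $S$ is a symmetric convex body contained in $\mathbb B$, and it is the unit ball of a norm $\|\cdot\|\ge|\cdot|$.

**Lemma 3.2** *We have $\omega(S)\le7\Lambda$. Moreover, for all $i,\ell\le n$,*

$$|h_i-h_\ell|\le|p_i-p_\ell|,\qquad\|p_i-p_\ell\|\le|p_i-p_\ell|, \tag{7}$$

$$\forall(v,t)\in H_i\qquad\|v\|\le2|v|+t. \tag{8}$$

*Proof* The function $D_i(g)=\mathsf{dist}(g,\Gamma_i)$ is convex and 1-Lipschitz, and it vanishes with probability at least $1/(2n)$. The first part of Eq. (4), with $t=\mathbb ED_i$, gives $\mathbb ED_i\le\Lambda$. The second part then gives $\mathbb E\max_iD_i\le2\Lambda$, and Jensen's inequality gives $D_i(0)\le\Lambda$.

Let $(v,t)\in H_i$. Every $g'\in\Gamma_i$ satisfies $\langle g',v\rangle\le\Lambda t$. Taking $g'$ closest to $g$, we obtain

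$$\forall g\in\mathbb R^m\qquad\langle g,v\rangle\le\Lambda t+D_i(g)\,|v|. \tag{9}$$

Hence $\omega(\bigcup_iS_i)\le3\Lambda$. The support function of $S$ is the maximum of those of $\bigcup_iS_i$, of its negative, and of $m^{-1/2}\mathbb B$. These three functions are nonnegative, so $\omega(S)\le6\Lambda+1\le7\Lambda$.

Eq. (9) at $g=0$ gives $t\ge-|v|$. Applied to the generators of $H_i$ and $H_\ell$, this proves the first part of Eq. (7). By the definition of $S_i$ we have $\|v\|\le\max(|v|,t)$. This proves the second part of Eq. (7) and, since $t\ge-|v|$, also Eq. (8). □

Eq. (7)-(8) remain valid if $S$ is enlarged. We use this in Sect. 5.4.

*Remark 3.3* If $T$ satisfies Eq. (5), then every $(v,t)\in H_i$ satisfies
$$(1-2\delta)|v|\le|Tv|+\delta t\le\sqrt{1+\delta}\;|(Tv,\sqrt\delta\,t)|.$$
Together with Eq. (5) and (7), this shows that a multiple of $p_i\mapsto(Tp_i,\sqrt\delta\,h_i)$ satisfies Eq. (2)-(3) in dimension $O(\varepsilon^{-2}\ln n)$, as long as $y$ and the $y^a$ belong to $P$. It remains to handle the rest of $\mathbb R^m$.

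## 4 Projecting all directions at once

In this section $\|\cdot\|\ge|\cdot|$ is any norm, $S$ is its unit ball, and $T$ is any $r\times m$ matrix satisfying Eq. (5) with $0<\delta\le\frac14$.

The inner products between all unit vectors of $\mathbb R^m$ cannot be preserved in low dimension. For Eq. (3) it is enough that they do not decrease by much.

**Definition 4.1** A set $W\subset\mathbb R^m\times\mathbb R^{r+1}$ is an *$\eta$-correspondence* if every unit vector $u\in\mathbb R^m$ occurs in some pair $(u,w)\in W$ and if, for all $(u,w),(u',w')\in W$ and $v\in\mathbb R^m$,

$$|w|\le1+\eta,\qquad\langle w,w'\rangle\ge\langle u,u'\rangle-\eta,\qquad\big|\langle w,(Tv,0)\rangle-\langle u,v\rangle\big|\le\eta\|v\|. \tag{10}$$

The first and third conditions are convex in $(u,w)$, and the second is affine in each of its two pairs. The convex hull of an $\eta$-correspondence is therefore again an $\eta$-correspondence. The constructions in [13,17] impose conditions like the first and the third, one vector $u$ at a time. The second condition couples all these choices.

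### 4.1 An explicit construction

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$. We use Moreau's decomposition [15] to split $u$ into a part $a$ on which $T$ is accurate and a part $b$ which is almost orthogonal to $S$. Of the second part we keep a single scalar.

**Proposition 4.2** *Let $W$ be the set of pairs $(a+b,\,(Ta,s))$, where $a,b\in\mathbb R^m$ and $s\in\mathbb R$ satisfy*

$$\sqrt{|b|^2+\delta\|a\|^2+\|b\|_*^2/\delta}\le s,\qquad\sqrt{|a|^2+s^2}\le1. \tag{11}$$

*Then $W$ is a convex $7\sqrt\delta$-correspondence.*

*Proof* Both constraints are convex. Given a unit vector $u$, let $a$ minimize $|u-a|^2+\delta\|a\|^2$, and let $b=u-a$. Then $b$ is a subgradient of $\frac\delta2\|\cdot\|^2$ at $a$, which means that $\|b\|_*=\delta\|a\|$ and $\langle a,b\rangle=\delta\|a\|^2$. It follows that
$$|a|^2+|b|^2+\delta\|a\|^2+\|b\|_*^2/\delta=|a+b|^2=1.$$
Thus Eq. (11) holds with $s=\sqrt{1-|a|^2}$, and $u$ occurs in $W$.

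Next, let $v,v'\in\mathbb B$ satisfy $\|v\|,\|v'\|\le\delta^{-1/2}$. By Eq. (5), $\big||T(v\pm v')|^2-|v\pm v'|^2\big|\le2\sqrt\delta\,(4+2\sqrt\delta)\le12\sqrt\delta$. Polarization gives

$$|\langle Tv,Tv'\rangle-\langle v,v'\rangle|\le6\sqrt\delta. \tag{12}$$

Every solution of Eq. (11) has $|a|\le1$, $\|a\|\le\delta^{-1/2}$ and $\|b\|_*\le\sqrt\delta$. Hence $|Ta|^2+s^2\le1+6\sqrt\delta$, and $|\langle Ta,Tv\rangle-\langle a+b,v\rangle|\le7\sqrt\delta$ whenever $\|v\|=1$. These give the first and third conditions of Eq. (10).

For two solutions of Eq. (11), the Cauchy-Schwarz inequality in $\mathbb R^3$ gives
$$\langle a+b,a'+b'\rangle-\langle a,a'\rangle\le|b||b'|+\|a\|\|b'\|_*+\|b\|_*\|a'\|\le ss'.$$
Together with Eq. (12), this proves the second condition. □

### 4.2 Removing the square root

The square root in Prop. 4.2 would cost a factor $\varepsilon^{-2}$ in the dimension. To avoid it, we write the existence of a correspondence as a semidefinite feasibility problem. A certificate of infeasibility turns out to generate a semigroup of nonnegative matrices, and we refute it by following that semigroup in time. A related duality, between Lipschitz extensions and Markov chains, is due to Ball [2].

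**Proposition 4.3** *There is an $\eta$-correspondence with $\eta=\delta\big(6+\sqrt{\ln(1/\delta)}\big)$.*

*Proof* We assign to each unit vector $u$ a unit vector $w(u)\in\mathbb R^{r+1}$, so that $\langle w(u),w(u')\rangle\ge\langle u,u'\rangle$ and the third condition of Eq. (10) holds. These conditions are closed, and each involves at most two vectors $u$. By Tychonoff's theorem, it suffices to treat finitely many unit vectors $u_1,\dots,u_N$. Let $U$ be the matrix with these rows.

*The semidefinite system.* Let $\mathcal D$ be the closed convex set of pairs $(Z,M)$, where $Z$ is an $N\times r$ matrix with rows $z_i$ and $M\succeq ZZ^\top$ is symmetric. We look for a point of $\mathcal D$ satisfying

$$\left.\begin{array}{lr}
\forall i\le N& M_{ii}-1\le0\\
\forall i\ne\ell&\langle u_i,u_\ell\rangle-M_{i\ell}\le0\\
\forall i\le N,\ v\in S\quad&\langle u_i,v\rangle-\langle z_i,Tv\rangle-\eta\le0.
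\end{array}\right\} \tag{13}$$

Given such a point, let $s_i=\sqrt{1-|z_i|^2}$ and $w(u_i)=(z_i,s_i)$. The matrix $M-ZZ^\top$ is positive semidefinite, with $i$-th diagonal entry at most $s_i^2$. Hence $\langle u_i,u_\ell\rangle\le M_{i\ell}\le\langle z_i,z_\ell\rangle+s_is_\ell$ for $i\ne\ell$. The third condition of Eq. (10) follows from the symmetry of $S$. So we only need to prove that Eq. (13) is feasible in $\mathcal D$.

*The certificate.* Suppose that it is not. The part of $\mathcal D$ on which all $M_{ii}\le2$ is compact. Hence there are $\theta>0$ and finitely many left-hand sides of Eq. (13) whose maximum is at least $\theta$ everywhere on $\mathcal D$. By separation [18, Thm. 21.1], some convex combination of them is at least $\theta$ on $\mathcal D$. This combination has the form

$$\mathsf{tr}\big(A(M-UU^\top)\big)+2\sum_{i\le N}\big(\langle u_i,\xi_i\rangle-\langle z_i,T\xi_i\rangle-\eta\mu_i\big), \tag{14}$$

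where $A$ is symmetric with nonpositive off-diagonal entries, and $\|\xi_i\|\le\mu_i$.

Any positive semidefinite matrix can be added to $M$ without leaving $\mathcal D$, so $A\succeq0$. Adding $\theta'I$ to $A$ and $\theta'>0$ to each $\mu_i$ lowers Eq. (14) by at most $\theta'N(1+2\eta)$ on $\mathcal D$. We may therefore assume that $A\succ0$, that all $\mu_i>0$, and that Eq. (14) is positive on $\mathcal D$. After scaling, we may also assume $\sum_i\mu_i=1$.

For matrices $Y,Y'$ with $N$ rows, let $\langle Y,Y'\rangle_\mu=\sum_i\mu_i\langle Y_i,Y'_i\rangle$, with associated norm $|\cdot|_\mu$. The matrix $L=\mathsf{diag}(\mu)^{-1}A$ is self-adjoint and positive definite for this product. Let $V$ have rows $\xi_i/\mu_i\in S$. For $\tau\ge0$, we define $U_\tau=e^{-\tau L}U$, $V_\tau=e^{-\tau L}V$, and
$$\alpha(\tau)=|LU_\tau|_\mu,\qquad\phi(\tau)=|V_\tau|_\mu,\qquad\psi(\tau)=|V_\tau T^\top|_\mu,$$
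$$J(\tau)=2\langle U_\tau,V_\tau\rangle_\mu-\langle U_\tau,LU_\tau\rangle_\mu.$$

At $Z=L^{-1}VT^\top$ and $M=ZZ^\top$, the value of Eq. (14) is $J(0)-\langle VT^\top,L^{-1}VT^\top\rangle_\mu-2\eta$. Since $L^{-1}=2\int_0^\infty e^{-2\tau L}d\tau$, we conclude that

$$J(0)-2\int_0^\infty\psi(\tau)^2\,d\tau>2\eta. \tag{15}$$

*Estimates along the semigroup.* We have $|U|_\mu=1$ and $|V|_\mu\le1$. Expanding in eigenvectors of $L$, we see that $|U_\tau|_\mu\le1$, that $\phi\le1$, that $\phi(\tau)\to0$ as $\tau\to\infty$, and that

$$\alpha(\tau)\le\frac1\tau,\qquad\int_0^\infty\tau\,\alpha(\tau)^2\,d\tau=\frac14. \tag{16}$$

The last identity uses $\int_0^\infty\tau\lambda^2e^{-2\tau\lambda}d\tau=\frac14$ for each eigenvalue $\lambda>0$.

The off-diagonal entries of $-L$ are nonnegative, so $e^{-\tau L}$ has nonnegative entries. The $i$-th row of $V_\tau$ thus has norm $\|\cdot\|$ at most $(e^{-\tau L}\mathbf 1)_i$, where $\mathbf 1$ is the all-one vector. Moreover, $|e^{-\tau L}\mathbf 1|_\mu\le|\mathbf 1|_\mu=1$. Applying Eq. (5) to each row, and then the triangle inequality for $|\cdot|_\mu$, we obtain $\psi\ge(\phi-\delta)_+$.

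Differentiation gives $-J'=4\langle LU_\tau,V_\tau\rangle_\mu-2\alpha^2$. The function $G=-J'-2\psi^2$ therefore satisfies
$$G\le4\alpha\phi-2\alpha^2-2(\phi-\delta)_+^2 .$$
We bound the right-hand side in three ways.

1. Since $4\alpha\phi-2\alpha^2\le2\phi^2$, we have $G\le4\delta\phi\le4\delta$.
2. Since $\phi\le\delta+(\phi-\delta)_+$, we have $G\le4\delta\alpha-2(\alpha-(\phi-\delta)_+)^2\le4\delta\alpha$.
3. If $\tau\ge1/\delta$ and $\phi\ge4\delta$, then $\alpha\le\delta\le\phi/4$ by Eq. (16), so $G\le\phi^2-2(3\phi/4)^2\le0$.

Let $\tau_1$ be the first time $\tau\ge1/\delta$ at which $\phi(\tau)\le4\delta$. Then $J(\tau_1)\le2\phi(\tau_1)\le8\delta$. We use the three bounds on $[0,1]$, $[1,1/\delta]$ and $[1/\delta,\tau_1]$ respectively, and obtain
$$J(0)-2\int_0^\infty\psi^2\le J(\tau_1)+\int_0^{\tau_1}G\le12\delta+4\delta\int_1^{1/\delta}\alpha(\tau)\,d\tau.$$
By Eq. (16) and the Cauchy-Schwarz inequality, the last integral is at most $\frac12\sqrt{\ln(1/\delta)}$. The right-hand side is therefore at most $2\eta$, which contradicts Eq. (15). □

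## 5 Approximating reformulations

### 5.1 Two estimates

Let $\|\cdot\|$ and $T$ be as in Sect. 4, and let $W$ be a convex $\eta$-correspondence with $\delta\le\eta\le\frac14$. We work in $\mathbb R^{r+2}$, and write
$$\Phi(v,t)=(Tv,\,0,\,\sqrt\eta\,t),\qquad\hat w=(w,\,3\sqrt\eta).$$

**Lemma 5.1** *Let $(u,w)\in W$, $v\in\mathbb R^m$, $t\in\mathbb R$, $\rho\ge0$, and $z=\Phi(v,t)+\rho\hat w$.*

*(i) If $\|v\|\le2|v|+t+\kappa$, then $|v+\rho u|\le(1+7\eta)|z|+2\eta\kappa$.*

*(ii) If $|u|=1$ and $\max(\|v\|,|t|,\rho)\le B$, then $|z|^2\le|v+\rho u|^2+24\eta B^2$.*

*Proof* Write $z=(z',\sqrt\eta\,(t+3\rho))$, where $z'=(Tv,0)+\rho w$.

We start with (i). From $|v|\le|Tv|+\delta\|v\|$ and $\delta\le\frac14$ we get $\|v\|\le4|Tv|+2t+2\kappa$. Since $|Tv|\le|z'|+\frac54\rho$, it follows that
$$\|v\|+\rho\le4|z'|+2(t+3\rho)+2\kappa.$$
Choose $(u',w')\in W$ such that $u'$ is a unit vector with $\langle u',v+\rho u\rangle=|v+\rho u|$. By Eq. (10),
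$$|v+\rho u|\le\langle w',z'\rangle+\eta(\|v\|+\rho)\le(1+5\eta)|z'|+2\eta(t+3\rho)+2\eta\kappa.$$
By the Cauchy-Schwarz inequality, the first two terms on the right sum to at most $\sqrt{(1+5\eta)^2+4\eta}\;|z|\le(1+7\eta)|z|$.

For (ii), we expand
$$|z|^2=|Tv|^2+2\rho\langle w,(Tv,0)\rangle+\rho^2|w|^2+\eta(t+3\rho)^2.$$
By Eq. (5) and (10), the four terms are at most $|v|^2+3\eta B^2$, $\ 2\rho\langle u,v\rangle+2\eta B^2$, $\ \rho^2+3\eta B^2$ and $16\eta B^2$ respectively. □

We now take the heights and the norm of Sect. 3.2, and define

$$\mathcal R_0=\Big\{\Big(\sum_i\lambda_ip_i+\rho u,\ \ \sum_i\lambda_i\Phi(p_i,h_i)+\rho\hat w\Big)\ \Big|\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \rho\ge0,\ (u,w)\in W\Big\}. \tag{17}$$

This set is the sum of a polytope and a convex cone, so it is convex.

As in [7,13,17], we embed a point $y\in\mathbb R^m$ relative to a nearest data point $p_i$. We write $y=p_i+\rho u$ with $\rho\ge0$ and $|u|=1$, choose $w$ with $(u,w)\in W$, and set

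$$F_0(y)=\Phi(p_i,h_i)+\rho\hat w. \tag{18}$$

Then $F_0(p_i)=\Phi(p_i,h_i)$, and the graph of $F_0$ is contained in $\mathcal R_0$.

### 5.2 The JLL for convex sets

We can now prove our main result.

**Theorem 5.2** *For every set $P$ of $n\ge2$ points in $\mathbb R^m$ and every $\varepsilon\in(0,\frac12]$, there is a map $F:\mathbb R^m\to\mathbb R^d$, with $d=O(\varepsilon^{-2}\ln(1/\varepsilon)\ln n)$, which satisfies Eq. (2)-(3) for all $p\in P$, all $y\in\mathbb R^m$, and all finite convex combinations of points of $\mathbb R^m$.*

*Proof* Let $\eta=\varepsilon/60$ and $\delta=c\,\varepsilon/\sqrt{\ln(1/\varepsilon)}$, where the universal constant $c>0$ is small enough that $\delta(6+\sqrt{\ln(1/\delta)})\le\eta$. By Lemma 3.2 and Thm. 2.1, some matrix $T$ with $r=O(\delta^{-2}\ln n)$ rows satisfies Eq. (5). By Prop. 4.3, there is a convex $\eta$-correspondence $W$. Define $\mathcal R_0$ and $F_0$ as above, and fix $\ell\le n$.

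Let $(y,z)\in\mathcal R_0$. In the notation of Eq. (17), put $(v,t)=\sum_i\lambda_i(p_i-p_\ell,\,h_i-h_\ell)$. Then

$$(v,t)\in H_\ell,\qquad y-p_\ell=v+\rho u,\qquad z-F_0(p_\ell)=\Phi(v,t)+\rho\hat w. \tag{19}$$

By Eq. (8), Lemma 5.1(i) applies with $\kappa=0$, so

$$\forall(y,z)\in\mathcal R_0\qquad|y-p_\ell|\le(1+7\eta)\,|z-F_0(p_\ell)|. \tag{20}$$

Now let $z=F_0(y)$, with $p_i$ as in Eq. (18). Then Eq. (19) holds with $v=p_i-p_\ell$ and $t=h_i-h_\ell$. Since $p_i$ is nearest to $y$, we have $\rho\le|y-p_\ell|$ and $|v|\le2|y-p_\ell|$. By Eq. (7), Lemma 5.1(ii) applies with $B=2|y-p_\ell|$, so

$$|F_0(y)-F_0(p_\ell)|\le\sqrt{1+96\eta}\;|y-p_\ell|\le(1+48\eta)\,|y-p_\ell|. \tag{21}$$

Set $F=(1+7\eta)F_0$. Since $(1+7\eta)(1+48\eta)\le1+60\eta$, Eq. (21) gives Eq. (2). Since $\mathcal R_0$ is convex and contains the graph of $F_0$, Eq. (20) gives Eq. (3). □

For $y\in(\mathbb R^m)^k$ we write $F(y)=(F(y_1),\dots,F(y_k))$, and for $K\subseteq(\mathbb R^m)^k$ we write $K^F=\mathsf{conv}\,F(K)$. Convex hulls commute with Cartesian products, so constraints that act separately on the centres still act separately in $K^F$.

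**Corollary 5.3** *The map $F$ of Thm. 5.2 has the following properties.*

*(a) For every nonempty convex set $K\subseteq\mathbb R^m$ and every $p\in P$,*
$$\mathsf{dist}(p,K)\le\mathsf{dist}(F(p),K^F)\le(1+\varepsilon)\,\mathsf{dist}(p,K).$$

*(b) Let $k\ge1$, let $K\subseteq(\mathbb R^m)^k$ be nonempty and convex, and let $\Psi:\mathbb R_+^{n\times k}\to\mathbb R_+$ be nondecreasing in each entry and positively homogeneous of degree one. Then*
$$\inf_{y\in K}\Psi\big((|p_i-y_j|)_{ij}\big)\le\inf_{z\in K^F}\Psi\big((|F(p_i)-z_j|)_{ij}\big)\le(1+\varepsilon)\inf_{y\in K}\Psi\big((|p_i-y_j|)_{ij}\big).$$

*Proof* Part (a) is a special case of (b). For the second inequality of (b), take $z=F(y)$ and use Eq. (2). For the first, write $z\in K^F$ as a convex combination $\sum_a\lambda_aF(y^a)$ with $y^a\in K$. Then $y=\sum_a\lambda_ay^a$ lies in $K$, and Eq. (3) gives $|p_i-y_j|\le|F(p_i)-z_j|$ for all $i,j$. □

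Taking a minimum over $x\in\mathcal X$ preserves the assumptions on $\Psi$. A single map $F$ thus serves k-median, k-centre and the square root of Eq. (1), for all $k$, $\mathcal X$ and $K$ simultaneously.

### 5.3 A conic formulation

Prop. 4.3 is an existence statement. If we use Prop. 4.2 instead, the whole reduction can be written in the language of MP.

**Theorem 5.4** *Let $P$ and $\varepsilon$ be as in Thm. 5.2. After sampling polynomially many Gaussian variables and solving one LP of polynomial size, one can write down points $q_1,\dots,q_n\in\mathbb R^d$, with $d=O(\varepsilon^{-4}\ln n)$, and an SOC system of size polynomial in $n,m,1/\varepsilon$. With probability at least $0.8$, the projection $\mathcal R$ of its feasible set on the variables $(y,z)\in\mathbb R^m\times\mathbb R^d$ has the following properties:*

*(a) for every $y\in\mathbb R^m$ there is $z$ such that $(y,z)\in\mathcal R$ and $|z-q_i|\le(1+\varepsilon)|y-p_i|$ for all $i\le n$;*

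*(b) every $(y,z)\in\mathcal R$ satisfies $|z-q_i|\ge|y-p_i|$ for all $i\le n$.*

*Proof* Let $\eta=\varepsilon/60$ and $\delta=(\eta/7)^2$. Compute the heights by Lemma 3.1, and sample an RP with $r=O(\delta^{-2}\ln n)$ rows as in Thm. 2.1. With probability at least $0.8$, both steps succeed. Take $W$ from Prop. 4.2, and set
$$q_i=(1+7\eta)\,\Phi(p_i,h_i),\qquad\mathcal R=\{(y,(1+7\eta)z)\mid(y,z)\in\mathcal R_0\}.$$
The derivation of Eq. (20)-(21) holds for any convex $\eta$-correspondence, and it gives (b) and (a).

It remains to describe $\mathcal R_0$. The cone of triples $(\rho u,\rho w,\rho)$ is obtained by replacing the right-hand side $1$ in Eq. (11) by $\rho$. We thus only need SOC descriptions of the two norms.

By Eq. (6), $\|a\|\le\theta$ iff there are decompositions $a=v_0+\sum_i(v_i^+-v_i^-)$ and $\theta=\theta_0+\sum_i(\theta_i^++\theta_i^-)$, and scalars $t_i^\pm$, such that
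$$\sqrt m\,|v_0|\le\theta_0,\qquad(v_i^\pm,t_i^\pm)\in H_i,\qquad|v_i^\pm|\le\theta_i^\pm,\qquad t_i^\pm\le\theta_i^\pm .$$

For the dual norm, we apply conic duality to the support function of each $S_i$; the origin satisfies its only nonlinear constraint strictly. We obtain that $\|b\|_*\le\theta$ iff $|b|\le\sqrt m\,\theta$ and, for each $i$ and each sign, there are $g\in\mathbb R^m$ and $\nu\ge0$ such that
$$|\pm b-g|+\nu\le\theta,\qquad\forall\ell\le n\quad\langle g,p_\ell-p_i\rangle\le\nu\,(h_\ell-h_i).$$
Both systems have polynomial size. □

A side constraint $y\in K$ now becomes $z\in K'=\{z\mid\exists y\in K\ \forall j\ (y_j,z_j)\in\mathcal R\}$. By (a) and (b), Cor. 5.3 holds with $K'$ and $q_i$ in place of $K^F$ and $F(p_i)$. If $K$ has an SOC description of polynomial size, so does $K'$.

### 5.4 The side-constrained MSSC

For the MSSC with a given $k$, the dimension need not depend on $n$. We lift the centres of an optimal unconstrained clustering instead of the data, and we include the averaged residuals in the norm. The splitting of the data into optimal centres and residuals follows [5].

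We denote by $\mathsf{val}(P,\mathcal X,K)$ the infimum of Eq. (1) over $\mathcal X\times K$.

**Theorem 5.5** *Let $P$ be a set of $n$ points in $\mathbb R^m$, let $2\le k<n$, and let $\varepsilon\in(0,\frac12]$. There are points $Q=(q_1,\dots,q_n)$ in $\mathbb R^d$ and a map $F:\mathbb R^m\to\mathbb R^d$, with $d=O(\varepsilon^{-2}\ln(1/\varepsilon)\ln k)$, such that*

$$f_Q(x,F(y))\le(1+\varepsilon)f_P(x,y),\qquad f_Q\Big(x,\sum_a\lambda_aF(y^a)\Big)\ge f_P\Big(x,\sum_a\lambda_ay^a\Big) \tag{22}$$

*for every assignment matrix $x$, every $y\in(\mathbb R^m)^k$, and every finite convex combination of points $y^a\in(\mathbb R^m)^k$. Consequently, for every nonempty $\mathcal X$ and every nonempty convex $K$,*
$$\mathsf{val}(P,\mathcal X,K)\le\mathsf{val}(Q,\mathcal X,K^F)\le(1+\varepsilon)\,\mathsf{val}(P,\mathcal X,K).$$

*Proof* Let $c_1,\dots,c_k$ be distinct optimal centres for the MSSC without side constraints. Write $p_i=c_{\pi(i)}+\zeta_i$, where $c_{\pi(i)}$ is the centre of $p_i$, and let $\mathsf{opt}=\sum_i|\zeta_i|^2$. This is positive because $k<n$. We identify clusters with sets of indices.

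*The norm.* For a nonempty $C\subseteq\{1,\dots,n\}$, let
$$\zeta_C=\frac{\sum_{i\in C}\zeta_i}{\sqrt{|C|\big(\sum_{i\in C}|\zeta_i|^2+\mathsf{opt}/k\big)}}.$$
Put $\theta=4\ln k$. By the Cauchy-Schwarz inequality, $\zeta_C\in\mathbb B$ and
$$\langle g,\zeta_C\rangle^2\le\frac{\sum_{i\in C}\langle g,\zeta_i\rangle^2}{\sum_{i\in C}|\zeta_i|^2+\mathsf{opt}/k}\le\theta+\frac k{\mathsf{opt}}\sum_{i\le n}\big(\langle g,\zeta_i\rangle^2-\theta|\zeta_i|^2\big)_+ .$$
The right-hand side does not depend on $C$. A standard normal variable $\gamma$ satisfies $\mathbb E(\gamma^2-\theta)_+\le4\,\mathbb Ee^{(\gamma^2-\theta)/4-1}\le3/k$. Hence $\mathbb E\max_C\langle g,\zeta_C\rangle^2\le4\ln k+3$.

We apply Sect. 3 to the points $c_1,\dots,c_k$, which gives heights $h_1,\dots,h_k$ and a body $S$. We replace $S$ by the convex hull of $S$ and all the vectors $\pm\zeta_C$. The new body lies in $\mathbb B$ and has Gaussian width $O(\sqrt{\ln k})$. Its norm still satisfies Eq. (7)-(8) for the points $c_j$.

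*The embedding.* Let $\eta$ be a small constant multiple of $\varepsilon$, and take $\delta$ of order $\eta/\sqrt{\ln(1/\eta)}$ with $\delta(6+\sqrt{\ln(1/\delta)})\le\eta$. Since $\ln(k/\eta)=O(\ln(1/\eta)\ln k)$, some matrix $T$ with $r=O(\varepsilon^{-2}\ln(1/\varepsilon)\ln k)$ rows satisfies both Eq. (5) and the conclusion of Thm. 2.2. We take a convex $\eta$-correspondence from Prop. 4.3, and define $\mathcal R_0$ and $F_0$ by Eq. (17)-(18) for the points $c_j$. Let $Q^0$ consist of the points $q_i^0=\Phi(p_i,h_{\pi(i)})$.

*A single cluster.* Fix a nonempty cluster $C$. Let $\bar p$ and $\bar q$ be the means of its points in $P$ and in $Q^0$, and define $\sigma=\sigma_C>0$ by
$$|C|\,\sigma^2=\mathsf{ss}(C)+\sum_{i\in C}|\zeta_i|^2+\mathsf{opt}/k.$$
Let $c_\ell$ be a centre nearest to $\bar p$. The mean of $|c_{\pi(i)}-\bar p|^2$ over $C$ is at most $2\sigma^2$. Hence $|\bar p-c_\ell|\le2\sigma$, and the mean of $|c_{\pi(i)}-c_\ell|^2$ is at most $9\sigma^2$.

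Let $v_0=\bar p-c_\ell$, and let $t_0$ be the mean of $h_{\pi(i)}-h_\ell$ over $C$. The vector $v_0$ is the mean of the $c_{\pi(i)}-c_\ell$ plus the mean of the $\zeta_i$, and the latter lies in $\sigma S$. By Eq. (7),

$$\bar q=F_0(c_\ell)+\Phi(v_0,t_0),\qquad|v_0|\le2\sigma,\qquad\|v_0\|\le4\sigma,\qquad|t_0|\le3\sigma, \tag{23}$$

$$\mathsf{ss}(TC)\le\sum_{i\in C}|q_i^0-\bar q|^2\le\mathsf{ss}(TC)+9\eta\,|C|\,\sigma^2. \tag{24}$$

Let $(y,z)\in\mathcal R_0$. By Eq. (19) and (23), there is $(v,t)\in H_\ell$ such that
$$y-\bar p=(v-v_0)+\rho u,\qquad z-\bar q=\Phi(v-v_0,\,t-t_0)+\rho\hat w.$$
Eq. (8) and (23) give $\|v-v_0\|\le2|v-v_0|+(t-t_0)+11\sigma$. By Lemma 5.1(i), $|y-\bar p|\le(1+7\eta)|z-\bar q|+22\eta\sigma$, and so

$$\forall(y,z)\in\mathcal R_0\qquad|y-\bar p|^2\le(1+O(\eta))\,|z-\bar q|^2+O(\eta)\,\sigma^2. \tag{25}$$

If $z=F_0(y)$, and $c_j$ is the centre nearest to $y$ used in Eq. (18), we may take $(v,t)=(c_j-c_\ell,\,h_j-h_\ell)$ and $|u|=1$. Then $\rho$ and $|v|/2$ are both at most $|y-c_\ell|\le|y-\bar p|+2\sigma$. Lemma 5.1(ii) thus applies to $(v-v_0,t-t_0)$ with $B=2|y-\bar p|+8\sigma$, and gives

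$$\forall y\in\mathbb R^m\qquad|F_0(y)-\bar q|^2\le(1+O(\eta))\,|y-\bar p|^2+O(\eta)\,\sigma^2. \tag{26}$$

*Summing over the clusters.* Let $\mathcal C$ be the set of nonempty clusters of $x$. Since $\mathsf{opt}\le\sum_{C\in\mathcal C}\mathsf{ss}(C)$, we have

$$\sum_{C\in\mathcal C}|C|\,\sigma_C^2\le3\sum_{C\in\mathcal C}\mathsf{ss}(C)\le\frac3{1-\eta}\sum_{C\in\mathcal C}\mathsf{ss}(TC). \tag{27}$$

The cost of a cluster $C$ with centre $y_j$ is $\mathsf{ss}(C)+|C|\,|y_j-\bar p|^2$, and the analogous identity holds for $Q^0$. We compare the first terms by Eq. (24) and Thm. 2.2, and the second terms by Eq. (25)-(26). By Eq. (27), the errors $O(\eta)|C|\sigma_C^2$ sum to at most $O(\eta)$ times either total cost. Hence, for a universal constant $C_2\ge1$,
$$f_{Q^0}(x,F_0(y))\le(1+C_2\eta)f_P(x,y),\qquad f_P(x,y)\le(1+C_2\eta)f_{Q^0}(x,z).$$
The first inequality holds for all $y\in(\mathbb R^m)^k$. The second holds whenever $(y_j,z_j)\in\mathcal R_0$ for all $j$, and in particular for $y=\sum_a\lambda_ay^a$ and $z=\sum_a\lambda_aF_0(y^a)$.

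We choose $\eta=\varepsilon/(3C_2)$ and multiply $Q^0$ and $F_0$ by $\sqrt{1+C_2\eta}$. This gives Eq. (22), and the bounds on the optimal values follow as in Cor. 5.3. □

Eq. (22) also shows how to retrieve a solution. Suppose that $(x,\sum_a\lambda_aF(y^a))$, with all $y^a\in K$, is within a factor $\gamma$ of optimal for the reduced problem. Then $(x,\sum_a\lambda_ay^a)$ satisfies the original constraints exactly, and is within a factor $(1+\varepsilon)\gamma$ of optimal.

## 6 Conclusion

The JLL preserves the distances among $n$ points, and terminal embeddings preserve their distances to every other point. We showed that their distances to every convex set can be preserved too, with convex sets as images, at the cost of a factor $O(\ln(1/\varepsilon))$ in the dimension. This gives side-constrained clustering a dimensional reduction which keeps the constraints convex and the cost within a factor $1+\varepsilon$. On the data, the reduction consists of an RP and one nonlinear coordinate, and Prop. 2.3 shows that some nonlinearity is necessary.

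Two questions remain. First, we do not know whether the factor $\ln(1/\varepsilon)$ is needed; in Thm. 5.2 it arises only from the last integral in the proof of Prop. 4.3. Second, our results bound the dimension of the reduced problem, not the time needed to solve it. The formulation of Thm. 5.4 still has auxiliary variables in $\mathbb R^m$, and we have not tested it computationally. It would be useful to know which side constraints admit a description whose size is also independent of $m$.
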